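# High Dimensional Data Sharing: Separate Samples Are as Good as Joint Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity of $G$ linear regressions whose parameters are tied by an arbitrary convex constraint, as in the data sharing model. Each sample sees only one group. We prove that, for Gaussian designs, this restriction costs nothing to leading order. Properly allocated, separate samples recover the parameters at the statistical dimension of the error cone, which is the threshold for measurements that see all groups at once. No incoherence is assumed. The smallest possible total is the infimum of the statistical dimension over rescalings of the groups, and we describe the whole region of successful allocations. The error terms do not depend on the ambient dimension and have the optimal order in $G$. When the parameters are unknown, sampling groups in proportion to their validation errors loses a factor of four, and no black-box rule does better. As an application, we find the sharp threshold for a dense common parameter with sparse individual parameters.

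## I. Introduction

A single structured regression with a Gaussian design has an exactly known sample complexity. Convex recovery succeeds above the statistical dimension of the error cone and fails below it [2]–[4].

Many data sets, however, come in groups:
$$y_g=X_g\theta_g^*+w_g,\qquad X_g\in\mathbb R^{n_g\times p},\qquad g=1,\dots,G. \tag{1}$$
In the *data sharing* (DS) model [1], [6], $\theta_g^*=\beta_0^*+\beta_g^*$ is the sum of a common and an individual parameter, each with a convex structure. Low rank and joint sparsity are other ways to tie the groups together. In each case the estimator searches one convex set containing $\theta^*=(\theta_1^*,\dots,\theta_G^*)$.

The design of (1) is block diagonal, so the single-regression theory does not apply. Three questions arise. Which allocations $(n_1,\dots,n_G)$ suffice? How does the smallest total compare with the number of *joint* measurements needed, each a Gaussian linear functional of all of $\theta^*$? Can a good allocation be found without knowing $\theta^*$? We answer all three for every convex structure. The answer to the second is an analogue, for convex recovery, of the Slepian–Wolf theorem on separate encoding [5].

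### A. Related Work

Asiaee, Oymak, Coombes and Banerjee [1] give sufficient sample sizes for DS under an incoherence condition called DASHIN. Their bounds depend on its constants and have no matching converse. They also observe recovery in experiments where DASHIN fails. For sparse individual parameters, [7] gives minimax error rates up to logarithms, mainly when $n_g\gg p$.

Distributed compressive sensing [8], [9] has measurement bounds of Slepian–Wolf type, obtained by counting dimensions in sparse ensembles. They do not give the threshold of a general convex program. Restricted isometry bounds for block diagonal matrices [10] are uniform over sparse signals, but lose coherence and logarithmic factors. For sketching, [11] allocates block sizes by block coherence. The kinematic formulas of [2], [12] concern a single rotation or Gaussian matrix. Active sampling of tasks has been studied for low-rank models [19].

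We use several known ideas. Gordon's inequality [13] was extended to several independent matrices in [14], [15]. Its reversal by convex duality comes from [4], [16], and the bound by polarity from [3]. Our sub-Gaussian argument follows the scheme of [24]. The analysis of our algorithm is related to online convex covering [20] and to the reusable holdout [21].

With several groups, the comparison inequality leaves a problem with $G$ random multipliers of unbounded range. Our main technical step replaces them by deterministic ones, at no cost in $p$.

### B. Notation and Preliminaries

Vectors in $\mathbb R^{Gp}$ are written $v=(v_1,\dots,v_G)$, and $\|\cdot\|$ is the Euclidean norm. We put $\mathbf n=(n_1,\dots,n_G)$, $n=\sum_g n_g$ and $X=\operatorname{diag}(X_1,\dots,X_G)$. On $\mathbb R^G$, square roots, inequalities and addition of a scalar act entrywise. Unless stated otherwise, the $X_g$ are independent with i.i.d. $N(0,1)$ entries.

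The letter $z$ denotes a standard Gaussian vector, $\omega(T)=\mathbb E\sup_{v\in T}\langle z,v\rangle$ is the Gaussian width, and $C$ is an absolute constant. Given $\eta\in(0,1)$, we always set
$$t=\sqrt{2\log(12G/\eta)},\qquad\text{so that } t>2\text{ and } Ge^{-t^2/2}=\eta/12 .$$

A closed convex cone $K$ has polar $K^\circ$ and projection $\Pi_K$, with $z-\Pi_Kz\in K^\circ$. Its statistical dimension is
$$\delta(K)=\mathbb E\|\Pi_Kz\|^2=\mathbb E\operatorname{dist}^2(z,K^\circ).$$
The projection onto a closed convex set and its residual are both 1-Lipschitz. We use five published results.

**(F1) Concentration** [22], [23]. If $\phi$ is 1-Lipschitz, then $\operatorname{Var}\phi(z)\le1$ and $\mathbb P(\phi(z)\ge\mathbb E\phi+s)\le e^{-s^2/2}$ for $s\ge0$. Hence $\mathbb P(\phi\le0)\ge\pi$ implies $\mathbb E\phi\le\sqrt{2\log(1/\pi)}$. In $\mathbb R^m$ we have $\sqrt m-1\le\mathbb E\|z\|\le\sqrt m$.

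**(F2) Gordon's inequality** [13]. Let $Y_{ij},Z_{ij}$ be finite centered Gaussian arrays with $\mathbb EY_{ij}Y_{kl}\ge\mathbb EZ_{ij}Z_{kl}$, with equality when $i=k$. For any constants $c_{ij}$, the variable $\min_i\max_j(Y_{ij}+c_{ij})$ stochastically dominates $\min_i\max_j(Z_{ij}+c_{ij})$.

**(F3) Gromov's waist inequality** [17], [18, Thm. 1.1]. Every continuous map $\mathbb R^N\to\mathbb R^G$, $G\le N$, has a fiber $L$ such that $\operatorname{dist}(z,L)$ is stochastically dominated by the norm of a standard Gaussian vector in $\mathbb R^G$. In particular, $\mathbb E\operatorname{dist}(z,L)\le\sqrt G$.

**(F4) KKM lemma** [26]. Let $M_1,\dots,M_G$ be closed subsets of the probability simplex in $\mathbb R^G$. If every point $\mu$ of the simplex lies in some $M_g$ with $\mu_g>0$, then $\bigcap_gM_g\ne\emptyset$.

**(F5) Talagrand's comparison** [22, Sec. 8.6]. If $\xi$ is a centered vector with sub-Gaussian norm at most $k_x$, and $0\in T$, then for $m\ge1$
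$$\Big\|\sup_{v\in T}|\langle\xi,v\rangle|\Big\|_{L^m}\le Ck_x\Big(\omega(T)+\sqrt m\,\sup_{v\in T}\|v\|\Big).$$

### C. Our Contributions

Let $K\subset\mathbb R^{Gp}$ be the error cone. For $\lambda\in(0,\infty)^G$ put $K_\lambda=\{(\lambda_gv_g)_g:v\in K\}$, and define
$$\delta_g(K)=\mathbb E\|(\Pi_Kz)_g\|^2,\qquad \delta_*(K)=\inf_\lambda\delta(K_\lambda).$$

- Recovery succeeds with about $\delta_g(K)$ samples in group $g$. These numbers add up to exactly $\delta(K)$ (Theorem 2).
- The least successful total satisfies $\sqrt n=\sqrt{\delta_*(K)}\pm O(\sqrt{G\log 2G})$, and this error order is optimal (Theorem 5).
- A Gaussian width formula describes all successful allocations, and the transition is sharp (Theorem 6).
- An algorithm that does not know $K$ recovers $\theta^*$ from about $4\delta(K)$ noiseless samples. The constant is optimal for black-box rules (Theorem 10, Proposition 11).
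- With a dense common parameter and $s$-sparse individual parameters, the threshold is $2s\log(p/s)+p/G$ samples per group (Theorem 12).

| Measurements | Joint [2] | Separate, best allocation | Separate, adaptive allocation |
|---|---|---|---|
| Leading total | $\delta(K)$ | $\delta_*(K)\le\delta(K)$ | at most $4\delta(K)$ |

Section II reduces DS to a question about one cone. Sections III and IV give the upper bound and the exact characterization. Section V presents the algorithm, and Section VI treats the sparse model.

## II. The Estimator and Its Error Cone

For a convex set $\Theta\ni\theta^*$, consider
$$\hat\theta\in\arg\min_{\theta\in\Theta}\sum_g\|y_g-X_g\theta_g\|^2,\qquad K=\overline{\operatorname{cone}}(\Theta-\theta^*). \tag{2}$$
The *restricted eigenvalue* (RE) condition asks for some $\kappa>0$ with $\|Xv\|\ge\kappa\|v\|$ on $K$. It is equivalent to $K\cap\ker X=\{0\}$.

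This is exactly the condition for stable recovery. Optimality in (2) gives $\|X(\hat\theta-\theta^*)\|\le2\|w\|$, so under RE the error is at most $2\|w\|/\kappa$. Conversely, suppose every minimizer has error at most $c\|w\|$, for every $w$. Taking $w=X(\theta-\theta^*)$ with $\theta\in\Theta$ yields RE. For polyhedral $\Theta$, RE is also equivalent to unique noiseless recovery. We therefore study
$$P_K(\mathbf n)=\mathbb P\big(K\cap\ker X=\{0\}\big).$$
Rescaling the groups preserves $\ker X$, so $P_{K_\lambda}=P_K$.

The DS estimator of [1] is (2) with
$$\Theta=\{(\beta_0+\beta_g)_{g=1}^G:\ f_g(\beta_g)\le f_g(\beta_g^*),\ 0\le g\le G\}$$
for convex functions $f_g$. Let $\mathcal C_g$ be the closed cone generated by $\{b:f_g(\beta_g^*+b)\le f_g(\beta_g^*)\}$. The RE condition of [1] concerns all $G+1$ parameters. It says that no nonzero $(b_0,\dots,b_G)\in\prod_g\mathcal C_g$ has $X_g(b_0+b_g)=0$ for all $g\ge1$.

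**Proposition 1.** *The RE condition for all DS parameters holds if and only if $K\cap\ker X=\{0\}$ and*
$$(-\mathcal C_0)\cap\mathcal C_1\cap\dots\cap\mathcal C_G=\{0\}. \tag{3}$$
*Let $\chi^2=\max_{b\in\mathcal C_0,\|b\|\le1}\frac1G\sum_{g\ge1}\|\Pi_{\mathcal C_g}(-b)\|^2$. Then (3) is equivalent to $\chi<1$. Under (3), $K=\{(b_0+b_g)_g:b_g\in\mathcal C_g\}$ and*
$$\delta(K)\le\frac1{1-\chi}\sum_{g=0}^G\delta(\mathcal C_g).$$

*Proof:* Condition (3) says that the kernel of the map $b\mapsto(b_0+b_g)_g$ meets $\prod_g\mathcal C_g$ only at $0$. So (3) is necessary. Under (3), the image of this closed cone is closed and hence equals $K$. This proves the first equivalence. The second follows by compactness, since $\|\Pi_{\mathcal C_g}(-b)\|=\|b\|$ exactly when $-b\in\mathcal C_g$.

Let $v=(b_0+b_g)_g$. Since $\langle b_0,b_g\rangle\ge-\|\Pi_{\mathcal C_g}(-b_0)\|\|b_g\|$, Cauchy–Schwarz gives
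$$\|v\|^2\ge(1-\chi)\Big(G\|b_0\|^2+\sum_{g\ge1}\|b_g\|^2\Big).$$
With $z_0=G^{-1/2}\sum_{g\ge1}z_g$, we also have
$$\langle z,v\rangle\le\|\Pi_{\mathcal C_0}z_0\|\sqrt G\|b_0\|+\sum_{g\ge1}\|\Pi_{\mathcal C_g}z_g\|\|b_g\|.$$
Thus $\|\Pi_Kz\|^2\le(1-\chi)^{-1}\sum_{g\ge0}\|\Pi_{\mathcal C_g}z_g\|^2$. Take expectations. ∎

**Remark 1.** Condition (3) is identifiability, and no amount of data removes it. DASHIN asks for more: it requires $(-\mathcal C_0)\cap\mathcal C_g=\{0\}$ for some single $g$.

In Sections III–V, $K\neq\{0\}$ is an arbitrary closed convex cone in $\mathbb R^{Gp}$.

## III. Restricted Eigenvalue Condition

### A. Sample Complexity

**Theorem 2.** *Let all $n_g\ge1$. With probability at least $1-\eta$,*
$$\sum_g\|X_gv_g\|\ge\sum_g\Big(\sqrt{n_g}-\sqrt{\delta_g(K)}-4t\Big)\|v_g\|\qquad\text{for all }v\in K. \tag{4}$$
*In particular, $P_K(\mathbf n)\ge1-\eta$ if $\sqrt{n_g}>\sqrt{\delta_g(K)}+4t$ for every $g$.*

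*Suppose instead that the rows $x_{gi}$ are independent, have sub-Gaussian norm at most $k_x$, and satisfy $\mathbb E|\langle x_{gi},b\rangle|\ge\alpha\|b\|$ for all $b$. Then (4) holds with the same probability, with coefficients $\alpha\sqrt{n_g}-Ck_x(\sqrt{\delta_g(K)}+t)$.*

**Example 1 ($l_1$-norm).** Let $\theta^*$ be $s$-sparse in any orthonormal basis of $\mathbb R^{Gp}$, and use the $l_1$-norm in that basis. Then $\delta(K)\le2s\log(Gp/s)+O(s)$ by [3]. Theorem 2 gives a block diagonal design with $\sqrt n\le\sqrt{\delta(K)}+Ct\sqrt G$, however coherent the basis is with the blocks.

**Remark 2.** Convexity is essential. The union of the $G$ coordinate blocks is a cone whose unit vectors have width at most $\sqrt p+\sqrt{2\log G}$. It needs $Gp$ separate samples.

### B. Proof of Theorem 2

Let $\gamma_g\in\mathbb R$, $h_g\in\mathbb R^{n_g}$ and $z$ be standard Gaussian, independent of each other and of $X$. For $v\in\mathbb R^{Gp}$ and $u\in\prod_g\mathbb R^{n_g}$, define
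$$Y_{v,u}=\sum_g\big(\langle u_g,X_gv_g\rangle+\gamma_g\|u_g\|\|v_g\|\big),$$
$$Z_{v,u}=\sum_g\big(\|v_g\|\langle h_g,u_g\rangle+\|u_g\|\langle z_g,v_g\rangle\big).$$
We need the comparison of [14], [15] in the following form.

**Lemma 3.** *Let $\{T_i\}$ be a family of nonempty compact sets of pairs $(v,u)$, on each of which either $v$ or $u$ is constant. Let $\psi_i$ be continuous on $T_i$. Then $\inf_i\max_{T_i}(Y+\psi_i)$ stochastically dominates $\inf_i\max_{T_i}(Z+\psi_i)$.*

*Proof:* The difference $\mathbb EY_{v,u}Y_{v',u'}-\mathbb EZ_{v,u}Z_{v',u'}$ equals
$$\sum_g\big(\|u_g\|\|u_g'\|-\langle u_g,u_g'\rangle\big)\big(\|v_g\|\|v_g'\|-\langle v_g,v_g'\rangle\big).$$
It is nonnegative, and it vanishes if $v=v'$ or $u=u'$. Apply (F2) to finite subsets of finitely many $T_i$. Pass to the limit first within the $T_i$, and then to countably many $i$. This suffices, because an infimum of continuous functions on a Euclidean space equals the infimum of a countable subfamily. ∎

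The next lemma is uniform over allocations, which we will need in Section V.

**Lemma 4.** *Let $r\in\mathbb R_+^G$. Suppose that with probability at least $1-\pi$,*
$$\langle z,v\rangle\le\sum_gr_g\|v_g\|\qquad\text{for all }v\in K. \tag{5}$$
*Let each $\mathcal M_g$ be a set of at most $M$ positive integers, and let $X_g$ consist of the first $n_g$ rows of a fixed Gaussian sequence. With probability at least $1-\pi-M\eta/6$, for all $\mathbf n\in\prod_g\mathcal M_g$ and all $v\in K$,*
$$\sum_g\|X_gv_g\|\ge\sum_g(\sqrt{n_g}-r_g-3t)\|v_g\|.$$

*Proof:* Apply Lemma 3 with $\max\mathcal M_g$ rows in group $g$. The index is $i=(v,\mathbf n)$ with $v\in K$. In $T_i$, each $u_g$ ranges over the unit vectors supported on the first $n_g$ coordinates. Set $\psi_i=-\sum_g(\sqrt{n_g}-r_g-2t)\|v_g\|$.

Write $h_g^{(m)}$ for the first $m$ entries of $h_g$. Then
$$\max_{T_i}Z=\sum_g\|h_g^{(n_g)}\|\|v_g\|+\langle z,v\rangle,\qquad \max_{T_i}Y=\sum_g\big(\|X_gv_g\|+\gamma_g\|v_g\|\big).$$
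Outside probability $\pi+M\eta/12$, the vector $-z$ satisfies (5), and $\|h_g^{(m)}\|\ge\sqrt m-2t$ for all $g$ and $m\in\mathcal M_g$. On this event $\inf_i\max_{T_i}(Z+\psi_i)\ge0$. By Lemma 3, the same inequality for $Y$ is at least as likely. Finally, all $\gamma_g\le t$ outside probability $\eta/12$. ∎

*1) Gaussian designs.* Put $\rho_g=\|(\Pi_Kz)_g\|$. Since $z-\Pi_Kz\in K^\circ$,
$$\langle z,v\rangle\le\langle\Pi_Kz,v\rangle\le\sum_g\rho_g\|v_g\|\qquad\text{for all }v\in K. \tag{6}$$
Each $\rho_g$ is 1-Lipschitz in $z$, with mean at most $\sqrt{\delta_g(K)}$. So (5) holds with $r_g=\sqrt{\delta_g(K)}+t$ and $\pi=\eta/12$. Lemma 4 with $M=1$ gives (4).

*2) Sub-Gaussian designs.* With the same $r$, let $T=\{v\in K:\sum_gr_g\|v_g\|\le1\}$. Its radius is at most $1/t$. By (6) and (F1),
$$\omega(T)\le\mathbb E\max_g\frac{\rho_g}{r_g}\le1+\frac{\sqrt{2\log(G+1)}}t\le2.$$
Define
$$W=\sup_{v\in T}\Big|\sum_gn_g^{-1/2}\sum_i\big(|\langle x_{gi},v_g\rangle|-\mathbb E|\langle x_{gi},v_g\rangle|\big)\Big|.$$
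Let $\xi_g=n_g^{-1/2}\sum_i\epsilon_{gi}x_{gi}$, with independent random signs $\epsilon_{gi}$. The vector $\xi$ has sub-Gaussian norm at most $Ck_x$. Symmetrization and contraction [23, Lemma 6.3 and Thm. 4.12] give
$$\|W\|_{L^m}\le4\Big\|\sup_{v\in T}|\langle\xi,v\rangle|\Big\|_{L^m}.$$
Take $m=t^2$. By (F5) and Markov's inequality, $W\le Ck_x$ outside probability $e^{-t^2}\le\eta$. Since $\|X_gv_g\|\ge n_g^{-1/2}\|X_gv_g\|_1$, the claim follows by homogeneity. ∎

## IV. Exact Sample Complexity

Theorem 2 can be applied to any $K_\lambda$. The following converse shows that rescaling is the only further source of savings.

**Theorem 5.** *Some allocation with $\sqrt n\le\sqrt{\delta_*(K)}+Ct\sqrt G$ has $P_K(\mathbf n)\ge1-\eta$. Every allocation with $\sqrt n<\sqrt{\delta_*(K)}-Ct\sqrt G$ has $P_K(\mathbf n)<\eta$.*

For fixed $\eta$, the least total is therefore $(1+o(1))\delta_*(K)$ whenever $\delta_*(K)/G\gg\log 2G$.

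**Remark 3.** The error order cannot be improved. Let $K$ be the nonnegative orthant, so that $\delta_*(K)=Gp/2$. Wendel's formula [25] gives
$$P_K(\mathbf n)=\prod_g\mathbb P\big(\operatorname{Bin}(p-1,1/2)<n_g\big).$$
Fix $G$, let $p\to\infty$, and let $n$ be the least total with $P_K\ge1/2$. The central limit theorem and log-concavity of the normal distribution function $\Phi$ give
$$\sqrt n-\sqrt{\delta_*(K)}\to\sqrt{G/8}\;\Phi^{-1}(2^{-1/G}).$$
The right side is asymptotic to $\frac12\sqrt{G\log G}$ for large $G$.

**Remark 4.** Separate samples can be much better than joint ones. For $G=2$ and a unit vector $e$, the cone $\{v:v_1\in\mathbb R_+e,\ \|v_2\|\le\|v_1\|\}$ has statistical dimension $(p+1)/2$. One sample from the first group suffices.

We derive the converse from a description of all successful allocations. For $a\in\mathbb R_+^G$, let $B_a=\{v:\|v_g\|\le a_g\text{ for all }g\}$.

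**Definition 1.** The *sample region* of $K$ is
$$\mathcal R(K)=\bigcup_{\lambda\in(0,\infty)^G}\Big\{r\in\mathbb R_+^G:\ \omega(K_\lambda\cap B_a)\le\langle a,r\rangle\ \text{ for all }a\in\mathbb R_+^G\Big\}.$$

For $G=1$, the condition $\sqrt{\mathbf n}\in\mathcal R(K)$ is the usual Gaussian width threshold.

**Theorem 6.**

*(a) For every $r\in\mathcal R(K)$, some $\mathbf n$ with $\|\sqrt{\mathbf n}-r\|\le Ct\sqrt G$ has $P_K(\mathbf n)\ge1-\eta$.*

*(b) If $P_K(\mathbf n)\ge\eta$, then some $r\in\mathcal R(K)$ has $\|\sqrt{\mathbf n}-r\|\le Ct\sqrt G$.*

*(c) If $P_K(\mathbf n)\ge\eta$ and $\sqrt{\mathbf n'}\ge\sqrt{\mathbf n}+8t$, then $P_K(\mathbf n')\ge1-\eta$.*

### A. Proof of Theorem 6

*1) Exchanging a minimum and an expectation.* The following lemma is the reason that $p$ does not appear in the error terms.

**Lemma 7.** *Let $Q\subset\mathbb R^G$ be nonempty, compact and convex. Let $F:\mathbb R^{Gp}\times Q\to\mathbb R$ be $L$-Lipschitz in its first argument, and convex and lower semicontinuous in its second. Then*
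$$\inf_{q\in Q}\mathbb EF(z,q)\le\mathbb E\min_{q\in Q}F(z,q)+2L\sqrt G.$$

*Proof:* For $\varepsilon>0$, let $q(z)$ be the unique minimizer of $F_\varepsilon(z,q)=F(z,q)+\varepsilon\|q\|^2$. For any $z,z'$,
$$\varepsilon\|q(z')-q(z)\|^2\le F_\varepsilon(z,q(z'))-F_\varepsilon(z,q(z))\le2L\|z-z'\|. \tag{7}$$
The first inequality is strong convexity. For the second, replace $z$ by $z'$ in the first argument of both terms and use the optimality of $q(z')$.

By (7), $q(\cdot)$ is continuous. So (F3) gives a value $q_0$ with $\mathbb E\operatorname{dist}(z,q^{-1}(q_0))\le\sqrt G$. In (7), take $z'$ to be a nearest point of this fiber. Then
$$\mathbb EF_\varepsilon(z,q_0)\le\mathbb E\min_qF_\varepsilon(z,q)+2L\sqrt G.$$
Let $\varepsilon\to0$. ∎

We record one consequence. Let $r\ge0$ and $Q=\{a\ge0:\|a\|\le1\}$. The support function of the closed convex set $K^\circ+B_r$ equals $\sum_gr_g\|v_g\|$ on $K$ and is infinite elsewhere. Hence
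$$\operatorname{dist}(z,K^\circ+B_r)=\max_{v\in K,\|v\|\le1}\Big[\langle z,v\rangle-\sum_gr_g\|v_g\|\Big]=\max_{a\in Q}\Big[\max_{v\in K\cap B_a}\langle z,v\rangle-\langle a,r\rangle\Big].$$
The last bracket is 1-Lipschitz in $z$. It is concave in $a$ because $K$ is convex, and upper semicontinuous in $a$ by compactness. Lemma 7, applied to its negative, gives
$$\mathbb E\operatorname{dist}(z,K^\circ+B_r)\le\sup_{a\in Q}\big[\omega(K\cap B_a)-\langle a,r\rangle\big]+2\sqrt G. \tag{8}$$

*2) Proof of (a).* Replace $K$ by the cone $K_\lambda$ that witnesses $r\in\mathcal R(K)$. Let $e(z)=z-\Pi_{K^\circ+B_r}z$ and $s_g=\mathbb E\|e_g(z)\|$. Jensen's inequality and (8) give $\|s\|\le2\sqrt G$.

For $v\in K$ we have $\langle z,v\rangle\le\sum_g(r_g+\|e_g(z)\|)\|v_g\|$. Since $e$ is 1-Lipschitz, (5) holds for $r+s+t$ with $\pi=\eta/12$. Apply Lemma 4 with $n_g=\lceil(r_g+s_g+5t)^2\rceil$.

*3) Recovery produces multipliers.* Define
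$$\Lambda(z,r)=\Big\{\lambda\in(0,\infty)^G:\ \sum_g\lambda_g\big(\langle z_g,v_g\rangle-r_g\|v_g\|\big)\le0\ \text{ for all }v\in K\Big\}.$$
This set is closed under sums and positive multiples. It increases with $r$, and
$$\Lambda(z',r)\subset\Lambda(z,r+\|z-z'\|). \tag{9}$$

**Lemma 8.** *If $P_K(\mathbf n)\ge\eta$, there is a compact set $Q\subset(0,\infty)^G$ such that $\Lambda(z,\sqrt{\mathbf n}+3t)$ meets $Q$ with probability at least $\eta/4$.*

*Proof:* Suppose $K\cap\ker X=\{0\}$. By polarity, $K^\circ+\operatorname{range}(X^T)$ is dense. Being convex, it is all of $\mathbb R^{Gp}$.

Append an independent Gaussian row $\xi_g$ to each $X_g$, and call the new design $\tilde X$. Write $\xi=q+X^Tu'$ with $q\in K^\circ$, and set $u_g=(-u_g',1)$. Then every $u_g$ is nonzero and $\tilde X^Tu=q\in K^\circ$.

Form $Y$ and $Z$ for $\tilde X$, and put $\psi(v,u)=-t\sum_g\|u_g\|\|v_g\|$. If also all $\gamma_g\le t$, then this $u$ satisfies $Y_{v,u}+\psi(v,u)\le0$ for all $v\in K$. The two events are independent, so both occur with probability at least $11\eta/12$.

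Let $U=\{u:1/R\le\|u_g\|\le R\text{ for all }g\}$. For $R$ large enough,
$$\mathbb P\Big(\min_{u\in U}\ \max_{v\in K,\|v\|\le1}(Y+\psi)\le0\Big)\ge\eta/3.$$
By Lemma 3, with $u$ as the index, the same bound holds for $Z$.

Outside probability $\eta/12$, all $\|h_g\|\le\sqrt{n_g+1}+t\le\sqrt{n_g}+2t$. In that case
$$Z_{v,u}+\psi(v,u)\ge\sum_g\|u_g\|\Big(\langle z_g,v_g\rangle-(\sqrt{n_g}+3t)\|v_g\|\Big).$$
Take $\lambda_g=\|u_g\|$ for a minimizing $u$, and $Q=[1/R,R]^G$. ∎

*4) Localizing the multipliers.* We have no bound on $R$. The next lemma removes the need for one.

**Lemma 9.** *If $P_K(\mathbf n)\ge\eta$, there is a deterministic $\mu\in(0,\infty)^G$ with the following property. With probability at least $1-\eta/12$, the set $\Lambda(z,\sqrt{\mathbf n}+5t)$ contains a $\lambda$ with $1\le\mu_g\lambda_g\le G$ for all $g$.*

*Proof:* Take $Q$ from Lemma 8. For $\mu$ in the probability simplex, let
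$$A_g(\mu)=\Big\{z:\ \mu_g\lambda_g=\max_j\mu_j\lambda_j\ \text{ for some }\lambda\in\Lambda(z,\sqrt{\mathbf n}+3t)\cap Q\Big\}.$$
Since $Q$ is compact, the set of pairs $(z,\mu)$ with $z\in A_g(\mu)$ is closed. By Fatou's lemma, the set
$$M_g=\{\mu:\mathbb P(A_g(\mu))\ge\eta/(4G)\}$$
is closed as well.

For every $\mu$, the union of the $A_g(\mu)$ has probability at least $\eta/4$. Also $A_g(\mu)$ is empty when $\mu_g=0$. So (F4) gives a point $\mu\in\bigcap_gM_g$, and all its entries are positive.

By (F1), $\mathbb E\operatorname{dist}(z,A_g(\mu))\le t$ for every $g$. Hence all $G$ distances are at most $2t$ with probability at least $1-\eta/12$. On this event, (9) and rescaling give, for every $g$, a vector $\lambda^{(g)}\in\Lambda(z,\sqrt{\mathbf n}+5t)$ with
$$\mu_g\lambda_g^{(g)}=\max_j\mu_j\lambda_j^{(g)}=1.$$
The sum $\lambda=\sum_g\lambda^{(g)}$ has the required properties. ∎

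*5) Proof of (b).* Put $r=\sqrt{\mathbf n}+5t$. The box in Lemma 9 is covered by $G^G$ boxes of the form $\prod_g[\nu_g,2\nu_g]$. So $\Lambda(z,r)$ meets one fixed such box with probability at least $1/(2G^G)$. For that $\nu$ and for $q\in[1,2]^G$, let
$$F(z,q)=\max_{v\in K_\nu,\|v\|\le1}\ \sum_gq_g\big(\langle z_g,v_g\rangle-r_g\|v_g\|\big).$$
This function is convex and continuous in $q$, and 2-Lipschitz in $z$. Moreover, $\min_qF(z,q)\le0$ with probability at least $1/(2G^G)$. By (F1) and Lemma 7, some deterministic $q$ satisfies
$$\mathbb EF(z,q)\le D:=2\sqrt{2\log(2G^G)}+4\sqrt G+1\le Ct\sqrt G.$$

Set $\lambda_g=q_g\nu_g$. Let $a\ge0$ be a unit vector and let $v'\in K_\lambda\cap B_a$. The vector $(v_g'/q_g)_g$ lies in $K_\nu$ and has norm at most one. Therefore $\langle z,v'\rangle-\langle a,r\rangle\le F(z,q)$. Maximizing over $v'$, taking expectations and using homogeneity, we obtain
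$$\omega(K_\lambda\cap B_a)\le\langle a,r\rangle+D\|a\|\qquad\text{for all }a\ge0.$$
Thus, with $a$ ranging over the simplex,
$$\max_a\ \min_{s\ge0,\|s\|\le D}\big[\omega(K_\lambda\cap B_a)-\langle a,r+s\rangle\big]\le0.$$
The bracket is concave and upper semicontinuous in $a$, and affine in $s$. By the minimax theorem, one $s$ works for every $a$. Then $r+s\in\mathcal R(K)$ and $\|r+s-\sqrt{\mathbf n}\|\le5t\sqrt G+D$.

*6) Proof of (c).* Form $Y$ and $Z$ with sample sizes $\mathbf n'$, and take $\psi$ as in Lemma 8. Let $v$ range over the unit vectors of $K$, and let $u$ range over $\{u:\|u_g\|\le1\text{ for all }g\}$. Then
$$\max_u(Z+\psi)=\sum_g\big[(\|h_g\|-t)\|v_g\|+\langle z_g,v_g\rangle\big]_+ .$$
By Lemma 9 and (F1), outside probability $\eta/6$ there is a $\lambda\in\Lambda(-z,\sqrt{\mathbf n}+5t)$, and all $\|h_g\|>\sqrt{n_g}+6t$. For each $v$, the $\lambda$-weighted sum of the expressions inside the brackets is then positive. So at least one of them is positive, and $\min_v\max_u(Z+\psi)>0$ by compactness.

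By Lemma 3, with probability at least $1-\eta/6$,
$$\sum_g\big[\|X_gv_g\|+(\gamma_g-t)\|v_g\|\big]_+>0\qquad\text{for every unit }v\in K.$$
Outside a further probability $\eta/12$, all $\gamma_g\le t$, and this forces $Xv\ne0$. ∎

### B. Proof of Theorem 5

For the first claim, choose $\lambda$ with $\sqrt{\delta(K_\lambda)}\le\sqrt{\delta_*(K)}+1$. Apply Theorem 2 to $K_\lambda$ with $n_g=\lceil(\sqrt{\delta_g(K_\lambda)}+5t)^2\rceil$. The triangle inequality bounds $\sqrt n=\|\sqrt{\mathbf n}\|$ as stated.

For the second, suppose $P_K(\mathbf n)\ge\eta$. Theorem 6(b) gives $r\in\mathcal R(K)$ with $\|r\|\le\sqrt n+Ct\sqrt G$. Let $\lambda$ be its witness. Inequality (8), for the cone $K_\lambda$ and the zero vector of radii, gives
$$\mathbb E\|\Pi_{K_\lambda}z\|\le\sup_{a\ge0,\|a\|\le1}\omega(K_\lambda\cap B_a)+2\sqrt G\le\|r\|+2\sqrt G.$$
By the variance bound in (F1), $\sqrt{\delta_*(K)}\le\|r\|+2\sqrt G+1$. ∎

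## V. Allocation Algorithm

The numbers $\delta_g(K)$ depend on the unknown parameter. We now choose the allocation from the data. In this section $w=0$, and samples can be requested from any group.

An *estimator* is any measurable rule that returns a point of $\Theta$ fitting the training data exactly. One example is (2). Another is minimizing a convex function $f$ subject to the data constraints. Its output lies in $\Theta=\{f\le f(\theta^*)\}$, and it needs no knowledge of $f(\theta^*)$.

Fix an integer $b$. Batch $j$ of a group consists of its samples with indices in $(b^2(j-1)^2,\,b^2j^2]$.

> **Algorithm 1.** Start with $k_g=1$ for all $g$, and repeat:
>
> 1. Compute $\hat\theta$ from the first $k_g$ batches of each group $g$.
> 2. Let $\ell_g$ be the root mean square residual of $\hat\theta_g$ on batch $k_g+1$.
> 3. If all $\ell_g=0$, return $\hat\theta$.
> 4. Choose one group $g$ with probability proportional to $\ell_g$, and increase $k_g$ by one.

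Including the validation batches, the algorithm uses $n=\sum_gb^2(k_g+1)^2$ samples.

**Theorem 10.** *Let $0<\varepsilon\le1/2$ and $b=\lceil C_1\varepsilon^{-1}\sqrt{\log(2Gp)}\rceil$, where $C_1$ is a large absolute constant. Almost surely, Algorithm 1 stops and returns $\theta^*$. Moreover,*
$$\sqrt{\mathbb En}\le2\,\frac{1+\varepsilon}{1-\varepsilon}\sqrt{\delta(K)}+\frac C\varepsilon\sqrt{G\log(2Gp)}.$$

**Example 2 (nuclear norm).** If $[\theta_1^*,\dots,\theta_G^*]$ has rank $d\ge1$, then $\delta(K)\le3d(p+G)$ by [3]. So $(12+\varepsilon)d(p+G)+O_\varepsilon(G\log 2Gp)$ samples suffice on average. No incoherence or conditioning is needed.

To discuss the constant, call a sampling rule *black-box* if it works as follows. It chooses nondecreasing allocations. After each one it is shown the estimator's error $v\in K\cap\ker X$, and it may stop only when $v=0$. It may use private randomness, the designs and all past errors, but it is not given $K$. Algorithm 1 is such a rule.

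**Proposition 11.** *Fix $G$ and $\varepsilon\in(0,1)$, and let $H=\sum_{k\le G}1/k$. For all large $p$ and every black-box rule that stops almost surely, there are a cone and an estimator with*
$$\delta(K)\le(1+\varepsilon)(1+H/4)\sqrt p,\qquad \mathbb En\ge(1-\varepsilon)^3H\sqrt p.$$

Since $H/(1+H/4)\to4$ as $G\to\infty$, no such rule improves the leading constant in Theorem 10.

### A. Proof of Theorem 10

Let $M=\lceil\sqrt p/b\rceil\le p$. Almost surely, the first $M$ batches of every group have rank $p$. A group with $k_g=M$ then has zero error and is never chosen. So there are at most $GM$ rounds, and
$$\sqrt n\le\sqrt G(\sqrt p+2b). \tag{10}$$
Write $v=\hat\theta-\theta^*$ for the error in a given round.

*1) The error points to undersampled groups.* Take $\eta=1/(2p^2)$ and $r_g=\sqrt{\delta_g(K)}+4t$. Use (6) and Lemma 4 with $\mathcal M_g=\{b^2k^2:1\le k\le M\}$. Since $v\in K\cap\ker X$, outside probability $1/(2p)$ every round satisfies
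$$\sum_gbk_g\|v_g\|\le\sum_gr_g\|v_g\|. \tag{11}$$

*2) Reusing validation batches is harmless.* Implement step 4 by choosing the $g$ that maximizes $\ell_g/\xi_g$, with fresh independent standard exponential variables $\xi_g$ in each round.

Fix a group $g$ and a level $j\le M$. Consider a modified run with the same data and the same exponential variables, in which $\ell_g$ is set to zero once $k_g=j$. This run never reads batch $j+1$ of group $g$, so it is independent of that batch.

Setting a losing score to zero does not change the winner. The two runs therefore compute the same estimates up to and including the round in which the true run stops or chooses $g$ at level $j$. Hence every estimate that the true run tests on this batch is among the at most $GM$ estimates of the modified run.

For each of those estimates, the root mean square residual on the batch is conditionally distributed as $\|v_g\|\|h\|/\sqrt m$, where $h\sim N(0,I_m)$ and $m\ge b^2$. Almost surely, it vanishes only when $v_g=0$. So the output is $\theta^*$.

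Next apply (F1), with a union bound over $g$, $j$ and the rounds. Outside probability $2G^2M^2e^{-(\varepsilon b-1)^2/2}\le1/(2p)$, every round satisfies
$$(1-\varepsilon)\|v_g\|\le\ell_g\le(1+\varepsilon)\|v_g\|\qquad\text{for all }g. \tag{12}$$

*3) A potential function.* Put $\kappa=(1+\varepsilon)/(1-\varepsilon)$, $c_g=\kappa r_g+b/2$, and
$$V=\sum_g(bk_g-c_g)^2.$$
Condition on the complete sample sequences, so that only the exponential variables are random. Let $T$ be the first round in which the algorithm stops or one of (11), (12) fails. This is a bounded stopping time, decided before that round's exponential variables are drawn.

Choosing $g$ changes $V$ by $2b(bk_g-\kappa r_g)$. Before $T$, (11) and (12) give
$$\sum_g\ell_g(bk_g-\kappa r_g)\le0.$$
So $V$, stopped at $T$, is a supermartingale. Its initial value is at most $\|c\|^2$, because $c_g\ge b/2$. Hence $\mathbb EV_T\le\|c\|^2$.

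Outside probability $1/p$, round $T$ is the last round, and then $\sqrt n\le\sqrt{V_T}+\|c\|+b\sqrt G$. On the remaining event we use (10). Minkowski's inequality gives
$$\sqrt{\mathbb En}\le2\|c\|+(3b+1)\sqrt G.$$
Finally, $\|c\|\le\kappa\sqrt{\delta(K)}+(4\kappa t+b/2)\sqrt G$. ∎

### B. Proof of Proposition 11

Order the groups uniformly at random, and let $S_k$ be the set of the first $k$ groups. Fix a unit vector $e\in\mathbb R^p$. Let $K$ be the convex cone generated by the compact sets
$$\Big\{v:\ v_g=\mathbf 1_{g\in S_k}\,e+u_g,\quad u_g\perp e,\quad\sum_g\|u_g\|\le p^{-1/4}\sqrt k\Big\},\qquad 1\le k\le G.$$
Their convex hull omits $0$, so $K$ is closed. Take $\Theta=K$ and $\theta^*=0$.

*1) The statistical dimension.* Let $r\in\mathbb R^G$ give the value $\sqrt k-\sqrt{k-1}$ to the $k$th group. Then $\|r\|^2\le1+H/4$. Every $v\in K$ has the form $v_g=a_ge+u_g$ with $u_g\perp e$, where $a=\sum_kc_k\mathbf 1_{S_k}$ for some $c_k\ge0$, and
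$$\sum_g\|u_g\|\le p^{-1/4}\sum_kc_k\sqrt k=p^{-1/4}\langle a,r\rangle\le p^{-1/4}\|r\|\|v\|.$$
Therefore
$$\|\Pi_Kz\|\le\Big(\sum_g\langle z_g,e\rangle^2\Big)^{1/2}+p^{-1/4}\|r\|\max_g\|z_g\|.$$
This gives the bound on $\delta(K)$ as $p\to\infty$.

*2) The estimator.* Call $k$ *deficient* if $\sum_{g\in S_k}\sqrt{n_g}<(1-\varepsilon)p^{1/4}\sqrt k$.

With probability tending to one, two bounds hold for all $g$ and all $1\le n_g\le G\sqrt p$. First, $\|X_ge\|\le\sqrt{n_g}+\log p$. Second, all $n_g$ singular values of $X_g$ restricted to $e^\perp$ are at least $(1-o(1))\sqrt p$ [22]. Call this event $\mathcal E$.

On $\mathcal E$, for these sample sizes, the least-norm $u_g\perp e$ with $X_g(e+u_g)=0$ satisfies
$$\|u_g\|\le(1+o(1))\frac{\sqrt{n_g}+\log p}{\sqrt p}.$$
So for large $p$ and deficient $k$, the vector equal to $e+u_g$ on $S_k$ and zero elsewhere lies in $K\cap\ker X$. Let the estimator return this vector for the largest deficient $k$ whenever it exists and lies in $K$. Otherwise it returns zero.

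*3) The cost.* On $\mathcal E$, the rule cannot stop while some index is deficient. Fix $k$, and consider its first allocation at which none of $k,\dots,G$ is deficient. This allocation is a function of the designs, the private randomness and $S_k,\dots,S_G$.

Given these, the $k$th group is uniform on $S_k$. By Jensen's inequality, its expected sample size is at least $(1-\varepsilon)^2\sqrt p/k$. Allocations never decrease, so summing over $k$ gives
$$\mathbb En\ge\mathbb P(\mathcal E)(1-\varepsilon)^2H\sqrt p.$$
Some fixed ordering satisfies the same bound. ∎

## VI. Sparse Groups with a Dense Common Parameter

The first experiments of [1] use an unconstrained $\beta_0$ and $l_1$ constraints on the individual parameters. DASHIN fails there because $\mathcal C_0=\mathbb R^p$. We now find the asymptotic threshold of this model.

**Theorem 12.** *Let $\mathcal C_0=\mathbb R^p$ and $f_g=\|\cdot\|_1$ for $g\ge1$. Suppose each $\beta_g^*$, $g\ge1$, has exactly $s\ge1$ nonzero entries, and each coordinate lies in at most $k$ of their supports. Put*
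$$m=2s\log(p/s)+p/G.$$
*Consider a sequence of problems with $k/G\to0$, $G\ge\log p$ and $\log G=o(m)$, and fix $\varepsilon\in(0,1)$.*

- *If every $n_g\ge(1+\varepsilon)m$, the noiseless DS estimator uniquely recovers all parameters with probability tending to one.*
- *If $n\le(1-\varepsilon)Gm$, that probability tends to zero, for every allocation.*

*Proof:* Let $S_g$ be the support of $\beta_g^*$. Since $Gs\le kp$, we have $\tau_0:=\sqrt{2\log(p/s)}\to\infty$. Also $G\to\infty$. Take $\eta=1/G$, so that $t=o(\sqrt m)$. Recall that $\mathcal C_g^\circ=\bigcup_{\tau\ge0}\tau\,\partial\|\beta_g^*\|_1$.

*1) Identifiability.* If $b\in\mathcal C_g$, then $\|b\|_1\le2\|b_{S_g}\|_1$. If this holds for all $g\ge1$, summing gives $G\|b\|_1\le2k\|b\|_1$. So (3) holds once $k<G/2$, and it remains to estimate $P_K$.

*2) Failure.* Normalize $\|\lambda\|=1$. Then
$$(K_\lambda)^\circ=\Big\{q:\ q_g\in\mathcal C_g^\circ,\ \sum_g\lambda_gq_g=0\Big\}.$$
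For such $q$ and $\bar z=\sum_g\lambda_gz_g$,
$$\|z-q\|^2=\|\bar z\|^2+\sum_g\|z_g-\lambda_g\bar z-q_g\|^2.$$
Since $z_g-\lambda_g\bar z\sim N(0,(1-\lambda_g^2)I_p)$, it follows that
$$\delta(K_\lambda)\ge p+\sum_g(1-\lambda_g^2)\delta(\mathcal C_g)=p+(G-1)\delta(\mathcal C_1).$$

We also have the standard bound $\delta(\mathcal C_1)\ge(1-o(1))s\tau_0^2$. To see it, fix $\zeta\in(0,1)$. For $\tau\ge(1-\zeta)\tau_0$, the distance from $z_1$ to $\tau\,\partial\|\beta_1^*\|_1$ is at least $(1-\zeta)\tau_0\sqrt s-\|(z_1)_{S_1}\|$. For smaller $\tau$, the squared distance is at least the number of $j\notin S_1$ with $|z_{1j}|>(1-\zeta)\tau_0+1$. This count is binomial, and its mean divided by $s\tau_0^2$ tends to infinity.

Thus $\delta_*(K)\ge(1-o(1))Gm$, and Theorem 5 proves the second claim.

*3) Success.* Fix a small $\zeta>0$ and put $\tau=(1+\zeta)\tau_0$. Let $c(\cdot)$ denote clipping to $[-\tau_0,\tau_0]$. For a coordinate $j$, let $G_j\ge G-k$ be the number of groups with $j\notin S_g$, and put
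$$d_j=\sum_{g\ge1}\operatorname{sign}\beta_{gj}^*,\qquad\sigma_j=\tau d_j+\sum_{g:\,j\notin S_g}c(z_{gj}).$$
Define
$$q_{gj}=\begin{cases}\tau\operatorname{sign}\beta_{gj}^*,&j\in S_g,\\ c(z_{gj})-\sigma_j/G_j,&j\notin S_g.\end{cases}$$
Then $\sum_gq_g=0$. By (F1), outside probability $2/p$, every $j$ satisfies
$$\frac{|\sigma_j|}{G_j}\le\frac{\tau k}{G-k}+2\sqrt{\frac{\log p}{G-k}}=o(\tau_0).$$
On this event, eventually $q_g\in\tau\,\partial\|\beta_g^*\|_1$ for all $g$. Then $q\in K^\circ$, so $\langle z,v\rangle\le\sum_g\|z_g-q_g\|\|v_g\|$ on $K$.

For a standard normal $\xi$, we have $\mathbb E(\xi-c(\xi))^2\le e^{-\tau_0^2/2}=s/p$ and $2(\xi-c(\xi))c(\xi)+c(\xi)^2\le\xi^2$. Expanding the square therefore gives, for $j\notin S_g$,
$$\mathbb E(z_{gj}-q_{gj})^2\le\frac sp+\frac1{G_j}+\frac{\tau^2d_j^2}{G_j^2}.$$
Each $j\in S_g$ contributes $1+\tau^2$, and $\sum_jd_j^2\le kGs$. Hence
$$\mathbb E\|z_g-q_g\|^2\le s(2+\tau^2)+\frac p{G-k}+\frac{\tau^2skG}{(G-k)^2}\le\big((1+\zeta)^2+o(1)\big)m.$$

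The map $z\mapsto q$ is clipping followed by an affine projection, so $\|z_g-q_g\|$ is 2-Lipschitz. By (F1), condition (5) holds with $\pi=o(1)$ and $r_g=(1+\zeta+o(1))\sqrt m$. Choose $\zeta$ with $(1+\zeta)^2<1+\varepsilon$ and apply Lemma 4. ∎

To leading order, each group pays for its own sparse parameter, and the $p$ samples for the common parameter are paid once and shared.

## VII. Conclusion

We characterized the sample sizes at which convexly coupled Gaussian regressions can be recovered. The least total is the statistical dimension of the best rescaling of the error cone, so to leading order it never exceeds the joint threshold. For data sharing, identifiability is the only geometric condition required. Validation errors are enough to find an allocation within a factor of four of the joint threshold.

The results concern a fixed parameter. They are sharp when the average group needs many more than $\log G$ samples, and for sub-Gaussian designs we proved the upper bound only up to constants. An adaptive guarantee for noisy samples remains open.
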